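# CONVERGENCE OF DECENTRALIZED TYLER ESTIMATION BY A CHANGE OF BASE POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the perturbed linear contraction established by Anonymous (2027) for D-MM, a decentralized method for computing Tyler's M-estimator. The proof rests on one observation: a Tyler step from one matrix is also a Tyler step from any other matrix, provided the observations are reweighted. The objective cost of reweighting is at most quadratic in the range of the log-weights. Moving the base point toward the minimizer therefore yields contraction, and consensus errors enter the same inequality as additional weights. No surrogate function, gradient inequality, reference node, or separate perturbation bound for the objective is needed. We recover every convergence theorem of that paper under its original assumptions. The contraction factor for the objective improves from $1-\mu_R/d^2$ to $1-\mu_R/(2d)$, and every summable polynomial consensus schedule attains an $O(1/K)$ rate.

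## 1 INTRODUCTION

Tyler's M-estimator recovers the shape of a multivariate distribution from the directions of the observations alone, and is a standard tool for heavy-tailed data (Tyler, 1987; Wiesel & Zhang, 2015). For nonzero $x_1,\dots,x_N\in\mathbb R^d$, consider the maps

$$\mathcal T_z(\Sigma)=\frac dN\sum_{s=1}^N e^{z_s}\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s},\qquad \mathcal F_z(\Sigma)=\frac{\mathcal T_z(\Sigma)}{\det(\mathcal T_z(\Sigma))^{1/d}},\qquad z\in\mathbb R^N. \tag{1}$$

The estimator is usually computed by iterating $\mathcal F:=\mathcal F_0$. We call $\mathcal F_z(\Sigma)$ a *reweighted step* with *base point* $\Sigma$.

Anonymous (2027) introduced a decentralized majorization–minimization method (D-MM) for observations spread over a network. Their main result, Theorem 4.5, bounds the square root of the objective gap by a linearly contracting term plus accumulated consensus errors. Their analysis obtains contraction of the exact step from surrogate decrease and geodesic curvature. It then compares D-MM with the exact step at a reference node and accounts for the disagreement of the other nodes.

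We replace these stages by one inequality. If $G$ is Tyler's objective and $\operatorname{osc}z=\max_s z_s-\min_s z_s$, then

$$G(\mathcal F_z(X))\le G(X)+\tfrac d8(\operatorname{osc}z)^2 \tag{2}$$

for every base point $X$. This inequality asserts no decrease. The decrease comes from the freedom to choose $X$, since changing the denominators in (1) is the same as changing $z$. Take $X$ a fraction $t$ of the way from the current iterate to the minimizer. Convexity removes a fraction $t$ of the objective gap, while the reweighting costs only $O(t^2)$. A D-MM update is itself a reweighted step, so the same calculation applies directly at every node.

The contributions are the following.

(i) **One argument for exact and inexact steps.** Inequality (2) follows from Jensen's inequality, the AM–GM inequality, and Hoeffding's lemma. It accounts for optimization progress and communication error together.

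(ii) **The full linear convergence theorem.** Choosing $t=\mu_R/d$ proves the main theorem of Anonymous (2027) and its centralized counterpart, with the same curvature modulus $\mu_R$ and better dependence on $d$.

(iii) **Sublinear rates from the same estimate.** Choosing $t=2/(k+2)$ gives an $O(1/K)$ rate for consensus errors of order $k^{-p}$ whenever $p>1$. The earlier bound required $p\ge2$.

## 2 RELATED WORK

**Tyler estimation and convergence.** The closest work is Anonymous (2027), to which the algorithm, the mixing condition, the error levels $a_k,\eta_k$, and the modulus $\mu_R$ are due. Its appendices were not available to us, so our comparison is with the proof as outlined in its main text.

For the centralized iteration, Franks & Moitra (2020) prove a linear rate under an expansion hypothesis by combining a gradient-based progress bound with strong geodesic convexity. Lau & Ramachandran (2025) reach the optimal sample threshold for elliptical data. Cederberg (2026) obtains a deterministic $O(1/k)$ rate through relative smoothness. Holmes (2026a;b) uses the Cauchy–Binet formula to determine when the associated leverage scores converge geometrically, and analyzes the critical case. These results do not address consensus errors.

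**Ideas used in the proof.** Comparing a step with a point on the segment to the minimizer is a technique of Nesterov (2013). Mairal (2013, Proposition 2.2) applies it to Euclidean surrogates whose approximation error has a Lipschitz gradient. Our choice of $t$ in the linear regime follows that argument, and $t=2/(k+2)$ is familiar from Frank–Wolfe methods (Jaggi, 2013).

For $z=0$, our proof of (2) is the usual Jensen and AM–GM proof of monotonicity; compare Holmes (2026b, Lemma 2.2). Control of the extreme eigenvalues along the iteration goes back to Tyler (1987) and Kent & Tyler (1988). Strict geodesic convexity is also classical (Auderset et al., 2005). What we add is the treatment of both the move toward the minimizer and the network error as reweightings, so that one scalar bound of Hoeffding (1963) controls their sum.

## 3 PROBLEM FORMULATION AND DECENTRALIZED MM

### 3.1 Pooled Tyler estimation

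Let $d\ge2$, the case $d=1$ being trivial, and let $\mathcal M=\{\Sigma\succ0:\det\Sigma=1\}$. Write $\langle z\rangle=N^{-1}\sum_s z_s$, and apply exponentials to vectors entrywise. Tyler's objective is the scale-invariant function

$$G(\Sigma)=\log\det\Sigma+d\,\langle\ell(\Sigma)\rangle,\qquad \ell_s(\Sigma):=\log(x_s^\top\Sigma^{-1}x_s).$$

**Assumption 1 (Pooled data).** Each subspace $V$ with $0<\dim V<d$ contains fewer than $N\dim V/d$ observations.

Under this assumption, $G$ has exactly one minimizer $\Sigma^\star$ on $\mathcal M$ (Tyler, 1987; Wiesel & Zhang, 2015). This classical fact defines the estimator and is the only result about it that we quote. Put $\Delta(\Sigma)=G(\Sigma)-G(\Sigma^\star)$. The assumption also forces the observations to span $\mathbb R^d$, so $\mathcal T_z(\Sigma)\succ0$ for all $z$ and all $\Sigma\succ0$.

### 3.2 Network model

There are $m$ nodes, and observation $s$ is stored at node $j(s)$. Nothing is assumed about the data at any single node.

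**Assumption 2 (Network).** The mixing matrix $W$ is symmetric and doubly stochastic, respects the communication graph, and satisfies $\|W-\mathbf 1\mathbf 1^\top/m\|_2\le\bar\rho$ for some $\bar\rho\in(0,1)$.

### 3.3 Decentralized MM with finite consensus

All nodes start at the same $\Sigma^0\in\mathcal M$. In iteration $k$, they average their local weighted scatters for $q_k$ rounds and normalize the result:

$$Y_i^k=\frac dN\sum_{s=1}^N m(W^{q_k})_{i,j(s)}\frac{x_sx_s^\top}{x_s^\top(\Sigma^k_{j(s)})^{-1}x_s},\qquad \Sigma_i^{k+1}=\frac{Y_i^k}{(\det Y_i^k)^{1/d}}. \tag{3}$$

The number of rounds is required to satisfy

$$\max_{i,j}|m(W^{q_k})_{ij}-1|\le\delta_k,\qquad 0<\delta_k\le\bar\delta<1. \tag{4}$$

The left side is at most $m\bar\rho^{\,q_k}$, so one admissible choice is

$$q_k=\big\lceil\log(m/\delta_k)/\log(1/\bar\rho)\big\rceil. \tag{5}$$

## 4 CONVERGENCE ANALYSIS

Assumption 1 is in force throughout, and statements about D-MM also use Assumption 2 and (4). Results are numbered to match their counterparts in Anonymous (2027). The proofs are in Appendices A–D.

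For $A,B\succ0$, Hilbert's projective distance and the affine-invariant distance are

$$d_{\rm H}(A,B)=\log\frac{\lambda_{\max}(A^{-1/2}BA^{-1/2})}{\lambda_{\min}(A^{-1/2}BA^{-1/2})},\qquad d_{\rm AI}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F.$$

Let $R_0=d_{\rm H}(\Sigma^0,\Sigma^\star)$ and $\mathcal K_R=\{\Sigma\in\mathcal M:d_{\rm H}(\Sigma,\Sigma^\star)\le R\}$. Consensus errors are measured by

$$a_k=\log\frac{1+\delta_k}{1-\delta_k},\qquad a_{-1}=0,\qquad \eta_k=4a_{k-1}+a_k,\qquad S=\sum_{k\ge0}a_k.$$

### 4.1 Sublinear convergence under summable consensus errors

**Theorem 4.1 (Stability).** *The iterates (3) are well defined and lie in $\mathcal M$. For all nodes $i,j$ and all $k\ge0$,*

$$d_{\rm H}(\Sigma_i^{k+1},\Sigma_j^{k+1})\le2a_k,\qquad d_{\rm H}(\Sigma_i^{k+1},\mathcal F(\Sigma_j^k))\le\eta_k.$$

*If $S<\infty$ and $R\ge R_0+5S$, then every $\Sigma_i^k$ and every $\mathcal F(\Sigma_i^k)$ lies in $\mathcal K_R$. This set is compact, and its elements satisfy $e^{-R}\Sigma^\star\preceq\Sigma\preceq e^R\Sigma^\star$.*

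In the remaining statements about D-MM, we assume $S<\infty$ and fix any $R\ge R_0+5S$. This includes the radius $R_0+7S$ used by Anonymous (2027).

**Theorem 4.2 (Sublinear bound).** *Let $\varepsilon_k=\min\{\eta_k,\eta_k^2/4\}$. For $K\ge1$,*

$$\max_i\Delta(\Sigma_i^K)\le\frac{dR^2}{K+1}+\frac d{K(K+1)}\sum_{k=0}^{K-1}(k+1)(k+2)\varepsilon_k,$$

*and the right side tends to zero as $K\to\infty$.*

The original bound is larger term by term. It has $2de^RR^2$ in place of $dR^2$, has $\eta_k$ in place of $\varepsilon_k$, and contains an extra term $2da_{K-1}$.

**Corollary 4.3 (Polynomial schedule).** *If $\delta_k=\bar\delta(k+2)^{-p}$ with $p>1$, then $S<\infty$ and $\max_i\Delta(\Sigma_i^K)=O(1/K)$. With the choice (5),*

$$Q_K:=\sum_{k<K}q_k\le K+\frac{K\log(m/\bar\delta)+pK\log(K+1)}{\log(1/\bar\rho)}.$$

### 4.2 Linear convergence under geometric consensus accuracy

With $u_s=\Sigma^{-1/2}x_s/\|\Sigma^{-1/2}x_s\|_2$, put

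$$\mathcal V_\Sigma(U)=\frac dN\sum_{s=1}^N\big[u_s^\top U^2u_s-(u_s^\top Uu_s)^2\big].$$

The curvature modulus $\mu_R$ is the minimum of $\mathcal V_\Sigma(U)$ over $\Sigma\in\mathcal K_R$ and symmetric traceless $U$ with $\|U\|_F=1$. Lemma C.1 shows that $0<\mu_R\le d$.

**Theorem 4.4 (Centralized contraction).** *The iteration $\Sigma^{k+1}=\mathcal F(\Sigma^k)$ satisfies, for $k\ge0$,*

$$\Delta(\Sigma^{k+1})\le\Big(1-\frac{\mu_{R_0}}{2d}\Big)\Delta(\Sigma^k),\qquad d_{\rm AI}(\Sigma^k,\Sigma^\star)^2\le\frac2{\mu_{R_0}}\Big(1-\frac{\mu_{R_0}}{2d}\Big)^k\Delta(\Sigma^0).$$

**Theorem 4.5 (Perturbed linear contraction).** *Let $\vartheta=\sqrt{1-\mu_R/(2d)}\in(0,1)$. For each node $i$ and each $k\ge1$,*

$$\sqrt{\Delta(\Sigma_i^k)}\le B_k:=\vartheta^k\sqrt{\Delta(\Sigma^0)}+\sqrt{\frac d8}\,\sum_{n=0}^{k-1}\vartheta^{k-1-n}\eta_n,\qquad d_{\rm AI}(\Sigma_i^k,\Sigma^\star)\le\sqrt{\frac2{\mu_R}}\,B_k.$$

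The original theorem has $\theta=\sqrt{1-\mu_R/d^2}$ in place of $\vartheta$, has $c_d=d/\sqrt2$ in place of $\sqrt{d/8}$, and adds $2c_da_{k-1}$ to $B_k$. Since $d\ge2$, we have $\vartheta\le\theta<1$ and $\sqrt{d/8}\le c_d$. Taking $R=R_0+7S$ therefore recovers it in full. The original Theorem 4.4 follows in the same way.

**Corollary 4.6 (Geometric schedule).** *If $\delta_k=\bar\delta\beta^k$ with $0<\beta<1$, then $S<\infty$ and $B_k=O(kr^{k-1})$ for $r=\max\{\vartheta,\beta\}$. Every node thus converges R-linearly to $\Sigma^\star$. With the choice (5),*

$$Q_K\le K+\frac{K\log(m/\bar\delta)+\frac12K(K-1)\log(1/\beta)}{\log(1/\bar\rho)}.$$

*On a fixed instance, objective accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations and $O(\log^2(1/\epsilon))$ communication rounds.*

## 5 CONCLUSION

Reweighted Tyler steps are closed under changes of base point, and three choices of that point give the convergence theory of D-MM. A node's own iterate absorbs the disagreement across the network. The minimizer gives the invariant region. A point between the two gives the linear and sublinear rates.

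## A REWEIGHTED TYLER STEPS

**Lemma A.1 (Change of base point).** *Let $\Sigma,X\in\mathcal M$ and $y=\ell(X)-\ell(\Sigma)$. For all $z,z'\in\mathbb R^N$:*

*(a) $\mathcal F_z(\Sigma)=\mathcal F_{z+y}(X)$;*

*(b) both $\operatorname{osc}y$ and $\|y\|_\infty$ are at most $d_{\rm H}(X,\Sigma)$;*

*(c) $d_{\rm H}(\mathcal F_z(X),\mathcal F_{z'}(X))\le\operatorname{osc}(z-z')$.*

*Proof.* Part (a) is immediate from (1).

For (b), let $\lambda_-,\lambda_+$ be the extreme eigenvalues of $X^{-1/2}\Sigma X^{-1/2}$. Then $\lambda_-\Sigma^{-1}\preceq X^{-1}\preceq\lambda_+\Sigma^{-1}$, so each $y_s$ lies in $[\log\lambda_-,\log\lambda_+]$. This interval has length $d_{\rm H}(X,\Sigma)$, and it contains $0$ because $\det X=\det\Sigma$.

For (c), termwise comparison gives $e^{\min(z-z')}\mathcal T_{z'}(X)\preceq\mathcal T_z(X)\preceq e^{\max(z-z')}\mathcal T_{z'}(X)$, and normalization does not affect $d_{\rm H}$. ∎

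**Lemma A.2 (Cost of reweighting).** *Let $J(z)=\log\langle e^z\rangle-\langle z\rangle$. For all $X\in\mathcal M$ and $z\in\mathbb R^N$,*

$$G(\mathcal F_z(X))\le G(X)+d\,J(z),\qquad J(z)\le\tfrac18(\operatorname{osc}z)^2.$$

*Proof.* Put $A=\mathcal T_z(X)$. By (1), every $B\succ0$ satisfies

$$\tfrac1d\operatorname{tr}(B^{-1}A)=\big\langle e^{z+\ell(B)-\ell(X)}\big\rangle.$$

For $B=X$, AM–GM applied to the eigenvalues of $X^{-1}A$ gives $\log\det(X^{-1}A)\le d\log\langle e^z\rangle$. For $B=A$, the left side equals $1$, so Jensen's inequality gives $d\langle\ell(A)-\ell(X)\rangle\le-d\langle z\rangle$. Adding these yields $G(A)-G(X)\le dJ(z)$, and $G(A)=G(\mathcal F_z(X))$ by scale invariance.

The second bound is Hoeffding's lemma. To verify it, let $\varphi(\tau)=\log\langle e^{\tau z}\rangle$. Then $\varphi''(\tau)$ is the variance of $z_s$ under probabilities proportional to $e^{\tau z_s}$, and so is at most $(\operatorname{osc}z)^2/4$. Taylor's theorem now bounds $J(z)=\varphi(1)-\varphi(0)-\varphi'(0)$. ∎

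Taking $z=0$ and using uniqueness of the minimizer gives $\mathcal F(\Sigma^\star)=\Sigma^\star$. Lemma A.1 with $X=\Sigma^\star$ then shows that

$$d_{\rm H}(\mathcal F_z(\Sigma),\Sigma^\star)=d_{\rm H}(\mathcal F_{z+y}(\Sigma^\star),\mathcal F_0(\Sigma^\star))\le d_{\rm H}(\Sigma,\Sigma^\star)+\operatorname{osc}z. \tag{6}$$

## B STABILITY UNDER FINITE CONSENSUS

*Proof of Theorem 4.1.* Suppose the iterates at time $k$ lie in $\mathcal M$, and fix any node $h$. Define vectors $b_i,v\in\mathbb R^N$ by

$$b_{i,s}=\log\big(m(W^{q_k})_{i,j(s)}\big),\qquad v_s=\ell_s(\Sigma_h^k)-\ell_s(\Sigma^k_{j(s)}).$$

By (4), $b_i$ is well defined and $\operatorname{osc}b_i\le a_k$. Equation (3) reads $Y_i^k=\mathcal T_{b_i+v}(\Sigma_h^k)$, so $Y_i^k\succ0$ and $\Sigma_i^{k+1}\in\mathcal M$. Lemma A.1(c) gives

$$d_{\rm H}(\Sigma_i^{k+1},\Sigma_j^{k+1})\le\operatorname{osc}(b_i-b_j)\le2a_k.$$

The same bound at the previous iteration and Lemma A.1(b) give $\|v\|_\infty\le2a_{k-1}$; for $k=0$ we have $v=0$. Hence, for all nodes $i,h$,

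$$\Sigma_i^{k+1}=\mathcal F_z(\Sigma_h^k)\quad\text{for some } z \text{ with }\operatorname{osc}z\le\eta_k. \tag{7}$$

Lemma A.1(c) with $z'=0$ proves the second inequality of the theorem. Since $\sum_k\eta_k=5S$, equations (6) and (7) keep all iterates and their images under $\mathcal F$ in $\mathcal K_R$.

Finally, for $\Sigma\in\mathcal K_R$, the eigenvalues of $(\Sigma^\star)^{-1}\Sigma$ have product $1$ and ratios at most $e^R$. They therefore lie in $[e^{-R},e^R]$. This proves the Loewner bounds and shows that $\mathcal K_R$ is a closed subset of a compact set. ∎

## C CURVATURE ALONG THE PATH TO THE MINIMIZER

**Lemma C.1.** *For every $R\ge0$, we have $0<\mu_R\le d$. Each $\Sigma\in\mathcal K_R$ satisfies*

$$d_{\rm H}(\Sigma,\Sigma^\star)^2\le2\,d_{\rm AI}(\Sigma,\Sigma^\star)^2\le4\Delta(\Sigma)/\mu_R, \tag{8}$$

*and for each $t\in[0,1]$ there is $X_t\in\mathcal M$ with*

$$d_{\rm H}(X_t,\Sigma)=t\,d_{\rm H}(\Sigma,\Sigma^\star),\qquad\Delta(X_t)\le(1-t)\Delta(\Sigma). \tag{9}$$

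*Proof.* The minimum defining $\mu_R$ is attained at some $(\Sigma,U)$, by compactness. Each summand of $\mathcal V_\Sigma(U)$ is the squared length of the component of $Uu_s$ orthogonal to $u_s$. It lies in $[0,1]$, so $0\le\mu_R\le d$. If $\mu_R=0$, every $u_s$ is an eigenvector of $U$. Since $U$ is nonzero and traceless, its eigenspaces $E_n$ are proper. The subspaces $\Sigma^{1/2}E_n$ then contain all $N$ observations, and their dimensions sum to $d$. Summing Assumption 1 over them gives $N<N$, a contradiction.

For the other claims we may assume $\Sigma^\star=I$. Indeed, with $P=(\Sigma^\star)^{-1/2}$, the substitution $x_s\mapsto Px_s$, $\Sigma\mapsto P\Sigma P$ preserves $\mathcal M$, $G$, and both distances. It multiplies all the $u_s$ by the orthogonal matrix $(P\Sigma P)^{-1/2}P\Sigma^{1/2}$, so it also preserves $\mu_R$.

Now write the given $\Sigma\in\mathcal K_R$ as $e^U$, with $U$ symmetric and traceless. Then $d_{\rm H}(\Sigma,I)=\lambda_{\max}(U)-\lambda_{\min}(U)$ and $d_{\rm AI}(\Sigma,I)=\|U\|_F$, which gives the first inequality in (8). Set

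$$g(\tau)=\Delta(e^{\tau U})=\frac dN\sum_{s=1}^N\log\frac{x_s^\top e^{-\tau U}x_s}{x_s^\top x_s}.$$

Since $I$ is the minimizer, $g(0)=g'(0)=0$. For $\tau\in[0,1]$ we have $e^{\tau U}\in\mathcal K_R$, and differentiating twice gives $g''(\tau)=\mathcal V_{e^{\tau U}}(U)\ge\mu_R\|U\|_F^2$. Thus $g(1)\ge\mu_R\|U\|_F^2/2$, completing (8). Convexity gives $g(1-t)\le(1-t)g(1)$, so $X_t=e^{(1-t)U}$ satisfies (9). ∎

## D PROOFS OF THE CONVERGENCE RATES

Let $\Sigma\in\mathcal K_R$ and $\Sigma^+=\mathcal F_z(\Sigma)$ with $\operatorname{osc}z\le\eta$. Write $D=d_{\rm H}(\Sigma,\Sigma^\star)$ and fix $t\in[0,1]$. Move the base point to $X_t$. By Lemma A.1 and (9), $\Sigma^+=\mathcal F_{z+y}(X_t)$ with $\operatorname{osc}y\le tD$. Lemma A.2 and (9) give

$$\Delta(\Sigma^+)\le(1-t)\Delta(\Sigma)+d\,J(z+y)\le(1-t)\Delta(\Sigma)+\tfrac d8(tD+\eta)^2. \tag{10}$$

*Proof of Theorems 4.4 and 4.5.* Take square roots in (10), apply the triangle inequality in $\mathbb R^2$, and use (8):

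$$\sqrt{\Delta(\Sigma^+)}\le\sqrt{(1-t)\Delta(\Sigma)+\tfrac d8t^2D^2}+\sqrt{\tfrac d8}\,\eta\le\sqrt{1-t+\frac{d\,t^2}{2\mu_R}}\,\sqrt{\Delta(\Sigma)}+\sqrt{\tfrac d8}\,\eta.$$

The choice $t=\mu_R/d\in(0,1]$ yields

$$\sqrt{\Delta(\Sigma^+)}\le\vartheta\sqrt{\Delta(\Sigma)}+\sqrt{d/8}\;\eta. \tag{11}$$

By Theorem 4.1 and (7) with $h=i$, this applies to $(\Sigma,\Sigma^+,\eta)=(\Sigma_i^k,\Sigma_i^{k+1},\eta_k)$. Iterating gives $\sqrt{\Delta(\Sigma_i^k)}\le B_k$. The centralized iterates stay in $\mathcal K_{R_0}$ by (6), so (11) applies to them with $R=R_0$ and $\eta=0$. Both distance bounds follow from (8). ∎

*Proof of Theorem 4.2.* Apply (10) to the same step of node $i$. Hoeffding's bound gives $J(z+y)\le t^2R^2/4+\eta_k^2/4$. The definition of $J$ also gives $J(z+y)\le J(y)+\operatorname{osc}z\le t^2R^2/8+\eta_k$. Hence $J(z+y)\le t^2R^2/4+\varepsilon_k$. With $t=2/(k+2)$,

$$(k+1)(k+2)\Delta(\Sigma_i^{k+1})\le k(k+1)\Delta(\Sigma_i^k)+dR^2+d(k+1)(k+2)\varepsilon_k.$$

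Summing over $k<K$ proves the bound. The weights $(k+1)(k+2)/(K(K+1))$ are at most $1$ and tend to $0$ for fixed $k$. Since $\sum_k\varepsilon_k\le5S<\infty$, the bound tends to zero by dominated convergence. ∎

*Proof of Corollaries 4.3 and 4.6.* We have $a_k\le2\delta_k/(1-\bar\delta)$, so $S<\infty$ for both schedules. For the polynomial schedule, $\varepsilon_k=O(k^{-2p})$. The terms $(k+1)(k+2)\varepsilon_k$ are therefore bounded, and Theorem 4.2 gives $O(1/K)$. For the geometric schedule, $\eta_n=O(\beta^n)$, so each of the $k$ summands in $B_k$ is $O(r^{k-1})$, uniformly in $n$. The bounds on $Q_K$ follow by summing (5) and using $\lceil x\rceil\le x+1$. In the geometric case $Q_K=O(K^2)$, and $K=O(\log(1/\epsilon))$ iterations make $B_K^2\le\epsilon$. ∎
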